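# Partially-shared pessimistic linear bilevel multi-follower programming: a short proof of exact penalization and vertex optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Zhu and Yuan studied a pessimistic linear bilevel problem in which two followers share a variable and the constraint region is a non-empty compact polyhedron. Their main theorem says that penalizing the followers' duality gaps is exact: for every sufficiently large penalty parameter, each solution of the penalized problem solves the leader's problem. We give a short proof under the same assumption, for any number of followers, with the usual convention that the supremum of the empty set is $-\infty$. The proof combines the pigeonhole principle with one elementary observation about active constraints. The same observation shows that a pessimistic solution occurs at a vertex of the constraint region whenever the inducible region is non-empty.

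**Keywords:** bilevel programming; pessimistic formulation; multiple followers; exact penalty; active constraints

## 1 Introduction

In a bilevel program, a leader decides first and one or more followers answer by solving their own optimization problems. If the answer is not unique, the optimistic formulation selects the best one for the leader and the pessimistic formulation selects the worst; see [1].

Several approaches to the pessimistic linear problem with one follower are available. Aboussoror and Mansouri [2] obtained existence of solutions by a penalty method. Dempe, Luo and Franke [3] and Zheng *et al.* [4] derived single-level reformulations by duality, and Zeng [5] reduced the pessimistic problem to an optimistic one. For the optimistic linear problem, the occurrence of a solution at a vertex is classical [6, 7]. Shi *et al.* [8] treated the optimistic problem with variables shared among the followers.

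Zheng, Zhu and Yuan [9] introduced the partially-shared linear pessimistic bilevel multi-follower (PBLMF) problem. For two followers and a non-empty compact polyhedral constraint region, they stated an exact penalty theorem [9, Theorem 3.2] and deduced a vertex theorem [9, Theorem 3.3]. Their development uses four lemmas, the dual of the penalized problem, a theorem on bilinear programs, and the continuity of a parametric optimal value. Its delicate step is the passage from a penalty threshold for each leader decision to one threshold for all decisions. That step is justified in [9] only by the boundedness of the decision set, which does not by itself bound the thresholds.

A uniform threshold can be obtained from known results. The shortest published route we know is the uniform error bound for parametric linear programs, which goes back to Hoffman [10] and Ye and Zhu [11]. Its proof by Mehlitz, Minchenko and Zemkoho [12, Theorem 4.1 and Remark 4.3] expresses the distance to the solution set as a linear program, dualizes that program, and bounds the vertices of the dual polyhedron. Another route is through optimal bases, whose reduced costs do not depend on the leader's decision; see Buchheim [13]. We show that no distance estimate, multiplier bound or basis is needed. It is enough to compare two points with the same active constraints.

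The shared variable also calls for some care, because the followers need not agree on it.

**Example 1.1** The leader chooses $x\in[0,1]$. Two followers share a variable $z$ subject to $0\le z\le x$, and their private variables are fixed at $0$. The first minimizes $z$ and the second minimizes $-z$. They have a common optimal choice only when $x=0$.

The argument in [9] tacitly takes a common optimal choice to exist for every feasible leader decision. We do not assume this. For a non-empty compact polyhedral constraint region and any number of followers, this paper does three things:

(i) it shows that, beyond one threshold, the penalized and the original objective agree at every decision where the followers have a common optimal choice;

(ii) it deduces the exact penalty theorem of [9] with no additional hypothesis, using the convention $\sup\emptyset=-\infty$;

(iii) it proves the vertex theorem, without any penalty, under the necessary condition that the inducible region is non-empty.

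The contribution is the proof, and its ingredients are classical. Lemma 3.1 is a folklore fact, usually seen through complementary slackness. For a fixed right-hand side, Lemma 3.2 is the linear case of the perturbation theorem of Mangasarian and Meyer [14], and its uniform version also follows from the error bound above. Obtaining uniformity from finitely many active sets is the idea behind Hoffman's bound. Our vertex argument follows the pattern of the optimistic case [6, 7], applied also to the auxiliary linear program over the followers' optimal set that appears, for example, in [5, 13].

Section 2 states the model and its penalty function. Section 3 contains the proofs. Section 4 revisits the investment example of [9], and Section 5 concludes.

## 2 Model and penalty function of the partially-shared linear PBLMF problem

The leader chooses $x$ in a closed set $X\subseteq\mathbb R^n$. Follower $i$, for $i=1,\dots,M$, has a private vector $y_i$, shares the vector $z$ with the others, and solves

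$$
\min_{y_i,z}\ u_i^Ty_i+v_i^Tz\quad\text{s.t.}\quad A_ix+B_iy_i+C_iz\le b_i,\quad y_i,z\ge0. \tag{1}
$$

Let $\Psi_i(x)$ be the solution set of (1), let $\theta_i(x)$ be its optimal value, and put $\theta(x)=\sum_i\theta_i(x)$. The leader's cost is $c^Tx+\sum_i d_i^Ty_i+s^Tz$. To shorten the notation, set

$$
y=(y_1,\dots,y_M,z),\qquad d=(d_1,\dots,d_M,s),\qquad g=\Big(u_1,\dots,u_M,\sum_i v_i\Big).
$$

Write the constraints of all the followers, including the sign constraints, as one system $Ax+By\le b$. Throughout, $\sup\emptyset=-\infty$.

**Definition 1**

(a) The followers' joint feasible set, the constraint region, and its projection are
$$
Y(x)=\{y:By\le b-Ax\},\quad S=\{(x,y):x\in X,\ y\in Y(x)\},\quad S(X)=\{x\in X:Y(x)\ne\emptyset\}.
$$

(b) The set of *joint responses* to $x$ and the inducible region are
$$
\Psi(x)=\{y:(y_i,z)\in\Psi_i(x)\text{ for all }i\},\qquad IR=\{(x,y)\in S:y\in\Psi(x)\}.
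$$

(c) Put $f(x)=\sup\{d^Ty:y\in\Psi(x)\}$ and $\varphi(x)=c^Tx+f(x)$. A joint response attaining $f(x)$ is a *worst response* to $x$.

**Definition 2** A point $(x^*,y^*)\in IR$ is a *pessimistic solution* if $y^*$ is a worst response to $x^*$ and $\varphi(x^*)\le\varphi(x)$ for all $(x,y)\in IR$.

The dual feasible set and the duality gap of (1) are

$$
W_i=\{w_i\ge0:-B_i^Tw_i\le u_i,\ -C_i^Tw_i\le v_i\},\qquad
\pi_i=u_i^Ty_i+v_i^Tz+(b_i-A_ix)^Tw_i .
$$

As in [9], define for $\rho>0$

$$
f_\rho(x)=\sup\Big\{d^Ty-\rho\sum_{i=1}^M\pi_i\ :\ y\in Y(x),\ w_i\in W_i\text{ for all }i\Big\},
$$

and consider the leader's problem and its penalized version:

$$
P:\ \min_{x\in S(X)}\,[c^Tx+f(x)],\qquad\qquad
\tilde P_\rho:\ \min_{x\in S(X)}\,[c^Tx+f_\rho(x)].
$$

Let $x\in S(X)$. Problem (1) is then feasible, so linear programming duality gives $\sup_{w_i\in W_i}[-(b_i-A_ix)^Tw_i]=\theta_i(x)$. Both sides are $-\infty$ if (1) is unbounded. Hence

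$$
f_\rho(x)=\sup_{y\in Y(x)}\big[d^Ty-\rho\,(g^Ty-\theta(x))\big]. \tag{2}
$$

This removal of the dual variables from the definition of $f_\rho$ is the only use of duality in the proofs of Theorems 3.1–3.3.

For $y\in Y(x)$, the gap $g^Ty-\theta(x)$ is the sum of the non-negative terms $u_i^Ty_i+v_i^Tz-\theta_i(x)$. It is therefore non-negative, and it vanishes exactly when $y\in\Psi(x)$. Consequently,

$$
\Psi(x)=\{y\in Y(x):g^Ty\le\theta(x)\}\qquad\text{and}\qquad f(x)\le f_\rho(x). \tag{3}
$$

In particular, if $\Psi(x)$ is non-empty, it is the set of minimizers of $g^Ty$ on $Y(x)$.

## 3 Exact penalization and vertex solutions

We work under the hypothesis of [9].

**Assumption (A)** The set $S$ is a non-empty compact polyhedron.

The two lemmas below concern an arbitrary matrix $D$, with rows $D_j$, and the polyhedra $K(r)=\{y:Dy\le r\}$. Row $j$ is *active* at $y\in K(r)$ if $D_jy=r_j$.

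**Lemma 3.1** *Let $y\in K(r)$ and $y'\in K(r')$, and suppose that every row active at $y$ is active at $y'$. If $y$ maximizes a linear function on $K(r)$, then $y'$ maximizes the same function on $K(r')$.*

*Proof* Let $a$ be the coefficient vector of the function, and let $y'+h\in K(r')$. Then $D_jh\le0$ for every row active at $y'$, hence for every row active at $y$. So $y+\varepsilon h\in K(r)$ for small $\varepsilon>0$, and the optimality of $y$ gives $a^Th\le0$. □

**Lemma 3.2** *Given $D$, $d$ and $g$, there is $\rho_0>0$ such that, for all $\rho>\rho_0$ and all $r$, every maximizer of $(d-\rho g)^Ty$ on $K(r)$ minimizes $g^Ty$ on $K(r)$.*

*Proof* Otherwise there are positive numbers $\rho_k\to\infty$ and points $y^k$ that maximize $(d/\rho_k-g)^Ty$ on $K(r^k)$ but do not minimize $g^Ty$ there. Passing to a subsequence, we may assume that all the $y^k$ have the same active rows. By Lemma 3.1, $y^1$ maximizes $(d/\rho_k-g)^Ty$ on $K(r^1)$ for every $k$. Letting $k\to\infty$ shows that $y^1$ minimizes $g^Ty$ on $K(r^1)$, a contradiction. □

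From now on, $\rho_0$ is the constant of Lemma 3.2 for $D=B$. It does not depend on $X$, $A$, $b$ or $c$.

**Theorem 3.1** *Under Assumption (A), $f_\rho(x)=f(x)$ for every $\rho>\rho_0$ and every $x\in S(X)$ with $\Psi(x)\neq\emptyset$.*

*Proof* Here $\theta(x)$ is finite and $Y(x)$ is compact, so the supremum in (2) is attained at some $y$. By Lemma 3.2, $y$ minimizes $g^Ty$ on $Y(x)$, that is, $y\in\Psi(x)$. Its gap is zero, so $f_\rho(x)=d^Ty\le f(x)$. The reverse inequality is in (3). □

For $M=2$, the next result is the exact penalty theorem [9, Theorem 3.2].

**Theorem 3.2** *Under Assumption (A), there is $\rho^*>0$ such that, for every $\rho>\rho^*$, every solution $x_\rho$ of $\tilde P_\rho$ solves $P$. If $\Psi(x)\ne\emptyset$ for all $x\in S(X)$, one may take $\rho^*=\rho_0$, and the two problems then have the same solutions.*

*Proof* If $\Psi(x)\neq\emptyset$ for all $x\in S(X)$, then $P$ and $\tilde P_\rho$ are the same problem for $\rho>\rho_0$, by Theorem 3.1.

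Suppose instead that $\Psi(x_0)=\emptyset$ for some $x_0\in S(X)$. The gap $g^Ty-\theta(x_0)$ is then bounded away from zero on the compact set $Y(x_0)$, so $f_\rho(x_0)\to-\infty$ by (2). For all sufficiently large $\rho$, (3) and the optimality of $x_\rho$ give

$$
\varphi(x_\rho)\le c^Tx_\rho+f_\rho(x_\rho)\le c^Tx_0+f_\rho(x_0)<\min_{(x,y)\in S}\,(c^Tx+d^Ty).
$$

This forces $\Psi(x_\rho)=\emptyset$. Thus $\varphi(x_\rho)=-\infty$, and $x_\rho$ solves $P$. □

These two proofs use only the compactness of $S$. They therefore also apply when, for instance, some of the leader's variables are integers.

Lemma 3.1 also yields the vertex theorem. We show that the whole solution is a vertex, whereas [9, Theorem 3.3] asserts only that $x^*$ is the $x$-component of a vertex.

**Theorem 3.3** *Under Assumption (A), if $IR\ne\emptyset$, then some vertex of $S$ is a pessimistic solution.*

*Proof* Take any $x\in S(X)$ with $\Psi(x)\ne\emptyset$. By (3), $\Psi(x)$ is compact, so $x$ has a worst response $y$. Consider the points of $S$ at which all the rows of $Ax+By\le b$ that are active at $(x,y)$ remain active. They form a face of $S$ containing $(x,y)$. Minimizing the leader's cost over this face gives a vertex $(x',y')$ of $S$ in the face with

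$$
c^Tx'+d^Ty'\le c^Tx+d^Ty=\varphi(x).
$$

Lemma 3.1, applied to each follower's problem (1), shows that $y'\in\Psi(x')$. By (3), the sets $\Psi(x)$ and $\Psi(x')$ are obtained from $Y(x)$ and $Y(x')$ by adding the row $g^T$, with right-hand sides $\theta(x)$ and $\theta(x')$. This row is active at both $y$ and $y'$. Since $y$ maximizes $d^T(\cdot)$ on $\Psi(x)$, Lemma 3.1 shows that $y'$ maximizes it on $\Psi(x')$. Hence $y'$ is a worst response to $x'$, and $\varphi(x')\le\varphi(x)$.

Thus there are vertices $(x',y')$ of $S$ for which $y'$ is a worst response to $x'$. Among these finitely many vertices, one with the least value of $\varphi(x')$ is a pessimistic solution. □

**Remark 3.1** The condition $IR\neq\emptyset$ is not stated in [9, Theorem 3.3], but it is necessary, because a pessimistic solution is by definition a point of $IR$. It does not follow from Assumption (A): take $X=\{1\}$ in Example 1.1.

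The same example, with $X=[0,1]$ and zero leader cost, illustrates the second case in the proof of Theorem 3.2. There $f_\rho(x)=-\rho x$, so $x_\rho=1$. This point solves $P$ with value $-\infty$, while the only pessimistic solution has $x=0$. Solutions of $P$ correspond to pessimistic solutions precisely when every $x\in S(X)$ has a joint response.

Finally, we recover the link with the bilinear program that is solved in the algorithm of [9]. Up to slack variables and the scaling of $t$ by $\rho$, that program is

$$
\min_{x,t,\lambda}\ \big\{c^Tx+\rho\,g^Tt+(b-Ax)^T\lambda\ :\ (x,t)\in S,\ B^T\lambda=d-\rho g,\ \lambda\ge0\big\}. \tag{4}
$$

**Corollary 3.1** *Let Assumption (A) hold, let $\Psi(x)\ne\emptyset$ for all $x\in S(X)$, and let $\rho>\rho_0$. Then (4) has a solution, and the $x$-components of its solutions are exactly the solutions of $P$.*

*Proof* Fix $x\in S(X)$. The minimum of $\rho g^Tt$ over $t$ is $\rho\theta(x)$. By duality, the minimum of $(b-Ax)^T\lambda$ over $\lambda$ is $\max_{y\in Y(x)}(d-\rho g)^Ty$. Both minima are attained. By (2) and Theorem 3.1, their sum is $f(x)$. So (4) reduces to $P$, which has a solution by Theorem 3.3. □

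## 4 An application

Consider the venture investment model of [9, Section 4] in minimization form. We drop the leader's constant $-5$ and the terms that a follower does not control. The leader chooses $x_1,x_2\ge0$ with $x_1+x_2\le1$ and has cost

$$
-3x_1-2.5x_2+y_1+2y_2-2z.
$$

Follower $i$ minimizes $z-2y_i$ subject to $0\le y_i\le2$, $0\le z\le1$ and $z-2y_i\ge a_i$, where $a_1=1-x_1-x_2$ and $a_2=1-x_1$.

Assumption (A) holds, $\theta_i(x)=a_i$, and

$$
\Psi(x)=\Big\{\Big(\frac{z-a_1}{2},\ \frac{z-a_2}{2},\ z\Big):a_2\le z\le1\Big\}\ne\emptyset .
$$

Every $y\in Y(x)$ satisfies $y_i\le(z-a_i)/2$ and $z\ge a_2$. Hence

$$
d^Ty\le-\tfrac12z-\tfrac12a_1-a_2\le-\tfrac12a_1-\tfrac32a_2,
$$

with equality at the joint response with $z=a_2$. By (2), $f_\rho=f$ for every $\rho>0$ in this example, and $\varphi(x)=-2-x_1-2x_2$. The pessimistic solution is $(x_1,x_2,y_1,y_2,z)=(0,1,0.5,0,1)$, which is a vertex of $S$. Restoring the constant and the sign gives the profit $9$ reported in [9].

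## 5 Conclusions

Optimality in a linear program is preserved when the right-hand side changes and the active constraints stay active. For a partially-shared linear PBLMF problem with a non-empty compact polyhedral constraint region, this fact and the pigeonhole principle give the exact penalty theorem. When the inducible region is non-empty, the same fact gives a pessimistic solution at a vertex. The argument relies on the followers' constraint matrices and cost vectors being independent of the leader's decision, and it does not provide a numerical value for the penalty threshold.
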